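# Defending against Harvest and Jam: The Exact Power–Error Tradeoff on Interference-Limited Links and a Model-Free Policy that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well power-controlled sensors can protect remote state estimation from a self-sustainable jammer. The jammer harvests energy from the environment and from the sensors' own signals, and its battery may be arbitrarily large. Powers are continuous, have no peak limit, and are chosen simultaneously and independently of the measurements. The link gains are finite Markov chains whose current values both sides observe.

For interference-limited links, we find in closed form the smallest mean-square error that can be guaranteed with a given expected average power. It equals the error over an unjammed Markov erasure channel whose loss probabilities are the values of a one-slot game. One acknowledgment-driven policy attains this error without knowing the plants, the channel transition probabilities, or the attacker's battery.

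With receiver noise, the same formula gives lower and upper bounds that differ only by counting the noise as extra harvested energy. For every noise level, we also determine the limiting error as the power budget grows, and the exact value of the game in which sensor power is priced.

*Key words:* Energy harvesting, jamming, power control, state estimation, stochastic game.

## 1 Introduction

Cyber-physical systems often estimate their states from data sent over wireless links. A jammer degrades these estimates by causing packet losses. For an unstable plant, the damage grows exponentially with the length of an outage, so the timing of an attack matters as much as its energy.

Optimal attack schedules under an energy budget were derived in [2]. Sensor–jammer games have been studied with binary actions [3], discrete power levels [4], and powers in bounded intervals [5]. For a single transmission with average power constraints, the outage game was solved in [7,8,9]. A game in which the legitimate nodes harvest the jamming signal appears in [10]. Zhong et al. [1] introduced a jammer that recharges from the environment, and optimized it against sensors of constant power. They left open what happens when the sensors adapt, and when the jammer also harvests from their transmissions.

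Both questions are central to defense. A jammer that stores enough energy can save up for long bursts, which defeats constant power [6]. Raising the power is the natural response, but it also recharges the attacker. We ask what error the sensors can guarantee, and what they must know to guarantee it. To our knowledge, earlier work determines neither. For the model of Section 2, the contributions are:

(1) *Exact Tradeoff*: On interference-limited links, the best worst-case error at average power $S$ is an explicit function $\Phi(\bar e/S)$, where $\bar e$ is the mean ambient harvest. With noise it lies between $\Phi(\bar e/S)$ and $\Phi((\bar e+\bar\sigma)/S)$, where $\bar\sigma$ is the noise measured in units of jamming power (**Theorem 3**).

(2) *Model-Free Defense*: One policy makes the long-run loss statistics of each link no worse than those of an unjammed erasure channel, under every attack (**Theorem 2**). It attains the upper bound above without a plant model or transition probabilities.

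(3) *Value of the Game*: When sensor power is priced, the game has a value for every noise level. This value reduces to $N$ single-link equations coupled by one scalar (**Theorem 1**).

(4) *Error Floor*: For every noise level, we identify the error that remains as the power budget grows. It can be infinite when the attacker harvests from the sensors (**Corollary 1**).

Several ideas are borrowed. Scale invariance is known to make winning probabilities in dynamic contests independent of the history [12]. Pricing energy by the battery level comes from Lyapunov optimization [13]. Our policy combines the betting view of probability [14] with a quadratic potential in the style of Blackwell [15]. It is also related to outer-loop power control [16] and to resource-competitive communication [17].

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, and $\mathbb 1\{\cdot\}$ is an indicator. We write $z_+=\max\{z,0\}$. Functions on a finite set are column vectors, and distributions are row vectors. Logarithms are natural.

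## 2 Problem Setup

There are $N$ processes, each observed by its own sensor:
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The initial states and white noises are independent and Gaussian. The noise covariances are $W_i\succeq0$ and $V_i\succ0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{W_i})$ is stabilizable.

### 2.1 Sensor Local State Estimation

Each sensor runs a steady-state Kalman filter with posterior covariance $\bar P_i$. Define
$$h_i(X)=A_iXA_i^T+W_i,\qquad c_i(t)=\mathrm{Tr}\,h_i^t(\bar P_i).$$
With $\Sigma_i=h_i(\bar P_i)-\bar P_i\succeq0$, we have
$$c_i(t+1)-c_i(t)=\mathrm{Tr}\big[A_i^t\Sigma_i(A_i^t)^T\big]\ge0. \tag{1}$$

### 2.2 Remote State Estimation

Let $\bar\gamma^{(i)}_k=1$ if the local estimate of sensor $i$ is lost in slot $k$, and $\bar\gamma^{(i)}_k=0$ otherwise. The holding time obeys
$$\tau^{(i)}_k=\bar\gamma^{(i)}_k\big(\tau^{(i)}_{k-1}+1\big),\qquad \tau^{(i)}_{-1}=0.$$
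As in [1], the remote error covariance has trace $c_i(\tau^{(i)}_k)$.

### 2.3 Self-Sustainable Attack

Sensor $i$ transmits with power $s^{(i)}_k\in[0,\infty)$, and the attacker jams its link with power $p^{(i)}_k\in[0,p_{\max}]$. The battery starts at a fixed finite level $b_0$ and satisfies
$$\sum_ip^{(i)}_k\le b_k,\qquad b_{k+1}=\min\Big\{b_k-\sum_ip^{(i)}_k+E_k+\sum_i\eta^{(i)}_ks^{(i)}_k,\ b_{\max}\Big\}. \tag{2}$$
The ambient harvest $E_k\ge0$ is an irreducible finite Markov chain with stationary mean $\bar e>0$. The gain $\eta^{(i)}_k\ge0$ describes harvesting from sensor $i$. The model of [1] has $s\equiv1$, $\eta\equiv0$ and quantized energy.

### 2.4 Wireless Communication

Let $H^{(i)}_k>0$ and $G^{(i)}_k>0$ be the gains from the sensor and from the attacker to the estimator. The link state $\xi^{(i)}_k=(H^{(i)}_k,G^{(i)}_k,\eta^{(i)}_k)$ is an irreducible Markov chain on a finite set $\mathcal X_i$. Its transition matrix is $T_i$ and its stationary law is $\pi_i$. The link chains and the harvest chain are mutually independent.

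In state $\xi=(H,G,\eta)$, a packet is lost with probability
$$q_\xi(s,p)=1-f\Big(\frac{Hs}{Gp+\sigma_i^2}\Big),$$
with the conventions $0/0=0$ and $y/0=\infty$ for $y>0$. The following assumption holds throughout.

**Assumption 1.** The function $f:[0,\infty]\to[0,1]$ is nondecreasing and nonconstant. It is left-continuous on $(0,\infty]$ and continuous at $0$.

This covers the QAM curve of [1] as well as hard thresholds. The links are *interference-limited* if every $\sigma_i=0$. In general, put
$$\bar\sigma_i=\sum_{\xi}\pi_i(\xi)\,\frac{\sigma_i^2}{G},\qquad \bar\sigma=\sum_i\bar\sigma_i .$$

### 2.5 Problem of Interest

Let $\mathcal F_k$ be generated by the harvests and link states up to slot $k$, and by the powers and losses before slot $k$. A policy of either side maps this history and fresh private randomness to its powers in slot $k$. Thus neither side sees the other's current choice. The policies' randomness, the decoding randomness, the Markov chains and the plant noises are mutually independent.

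Define
$$J_e=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_i\mathbb E\,c_i(\tau^{(i)}_k),\qquad 
J_s=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_i\mathbb E\,s^{(i)}_k .$$
Unless stated otherwise, $b_{\max}=p_{\max}=\infty$. For $S>0$, the main object is
$$D^*(S)=\inf\Big\{\sup_{\text{attacks}}J_e\ :\ \text{sensor policies with } \sup_{\text{attacks}}J_s\le S\Big\}. \tag{3}$$
For a price $\mu>0$, we also study the zero-sum game with the long-run payoff determined by
$$J_n(\mu)=\frac1n\sum_{k<n}\sum_i\mathbb E\big[c_i(\tau^{(i)}_k)+\mu s^{(i)}_k\big].$$
Following [1], we consider two scenarios. The transition matrices are known in Section 4 and unknown to the sensors in Section 5.

**Remark 1.** Infinite limits represent a defender who does not know the attacker's hardware. All our guarantees for the sensors also hold for finite limits. All our attacks use a finite battery and a finite peak power.

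## 3 Game Formulation and Structural Results

### 3.1 One-Slot Game

Give the attacker's energy a price $\lambda>0$, and let a lost packet cost $\Delta\ge0$. We call $\Delta$ the *stake*. In one slot, the sensor minimizes and the attacker maximizes
$$u(s,p)=(\mu+\lambda\eta)s-\lambda p+\Delta\,q_\xi(s,p). \tag{4}$$
A special case is the *normalized game*, with payoff $rs-p+1-f(s/p)$ for $r>0$.

**Lemma 1.**

(i) There are a number $\psi_\xi(\Delta)$ and probability laws $\nu$ on $[0,\Delta/\mu]$ and $\omega$ on $[0,\Delta/\lambda]$ such that
$$\int u(s',p)\,\nu(ds')\le\psi_\xi(\Delta)\le\int u(s,p')\,\omega(dp')\qquad\text{for all }s,p\ge0. \tag{5}$$
The function $\psi_\xi$ is nondecreasing and 1-Lipschitz, with $\psi_\xi(0)=0$.

(ii) Let $L(r)$ be the value of the normalized game, and put $L(0)=1-f(\infty)$. Then $L$ is continuous and nondecreasing on $[0,\infty)$, and $0<L(r)<1$ for $r>0$. The function $y\mapsto L(1/y)$ is convex on $(0,\infty)$.

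(iii) With $r=G(\eta+\mu/\lambda)/H$,
$$L(r)\Delta\le\psi_\xi(\Delta)\le L(r)\Delta+\lambda\sigma_i^2/G. \tag{6}$$
The sensor guarantees the upper bound by playing $s=G\Delta\zeta/(\lambda H)$, where $\zeta$ is drawn from its optimal law $\nu_r$ in the normalized game.

**Proof.** See Appendix A. ∎

**Example 1.**

(a) Unobserved Rayleigh fading on an interference-limited link gives $f(y)=y/(1+y)$. The normalized game is Tullock's contest [18]. Its saddle point is $s=(1+r)^{-2}$, $p=rs$, and $L(r)=r/(1+r)$.

(b) The threshold $f(y)=\mathbb 1\{y>1\}$ gives the game of [7,8]. Here $L(r)=r/2$ for $r\le1$, and $L(r)=1-1/(2r)$ for $r\ge1$. With $a=\min\{1,1/r\}$, the law $\nu_r$ is uniform on $[0,a]$ with probability $a$, and is zero otherwise.

### 3.2 Reference Channel

For $\delta\ge0$, define
$$\ell_\delta(\xi)=L\Big(\frac{G(\eta+\delta)}{H}\Big),\qquad M_i(\delta)=\mathrm{diag}(\ell_\delta)\,T_i .$$
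The *reference channel* has no attacker. Its link state is stationary, and given the states it drops packets independently with probabilities $\ell_\delta(\xi_k)$. It satisfies $\mathbb P(\tau\ge t)=\pi_iM_i(\delta)^t\mathbf 1$, so its mean-square error is
$$\Phi_i(\delta)=c_i(0)+\sum_{t\ge1}\big[c_i(t)-c_i(t-1)\big]\,\pi_iM_i(\delta)^t\mathbf 1. \tag{7}$$
Let $\Phi_i^K$ be the same expression with the sum stopped at $t=K$. It corresponds to the cost $c_i^K(t)=c_i(\min\{t,K\})$. Write $\Phi=\sum_i\Phi_i$ and $\Phi^K=\sum_i\Phi^K_i$.

**Lemma 2.**

(i) $\Phi_i(\delta)<\infty$ if and only if $\rho(A_i)^2\rho(M_i(\delta))<1$.

(ii) $\Phi(\delta)\downarrow\Phi(0)$ as $\delta\downarrow0$.

(iii) The function $S\mapsto\Phi^K(\bar e/S)$ is convex and nonincreasing on $(0,\infty)$.

**Proof.** See Appendix B. ∎

Part (i) is the known stability criterion for Markov fading [11].

### 3.3 Structural Results

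Fix $\mu$, $\lambda$ and one link, and drop the index $i$. The stake should measure the present and future cost of one more loss. This leads to the equation
$$\Delta(\tau,\cdot)=[c(\tau+1)-c(0)]\mathbf 1+T\big[\psi(\Delta(\tau+1,\cdot))-\psi(\Delta(0,\cdot))\big],\qquad\tau\ge0, \tag{8}$$
where $\psi$ acts on coordinate $\xi$ as $\psi_\xi$. By a *solution* we mean one that is nonnegative and nondecreasing in $\tau$. Its *gain* is $c(0)+\pi\psi(\Delta(0,\cdot))$.

**Lemma 3.** Let $\delta=\mu/\lambda$.

(i) With $c_i^K$ in place of $c_i$, equation (8) has a solution that is constant in $\tau$ for $\tau\ge K$. All such solutions have the same gain $g_i^K(\lambda)$, which is nondecreasing in $K$.

(ii) The limit $g_i(\lambda)=\lim_Kg_i^K(\lambda)$ satisfies
$$\Phi_i(\delta)\le g_i(\lambda)\le\Phi_i(\delta)+\lambda\bar\sigma_i. \tag{9}$$

(iii) If $g_i(\lambda)<\infty$, then (8) has a solution with gain $g_i(\lambda)$. For $\sigma_i=0$, one such solution is
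$$\Delta_i(\tau,\cdot)=\sum_{t\ge0}\big[c_i(\tau+t+1)-c_i(t)\big]\,T_iM_i(\delta)^t\mathbf 1. \tag{10}$$

**Proof.** See Appendix B. ∎

## 4 Perfect Channel Information

The battery couples all the links, and the sensors influence its income. The next theorem shows that one price captures both effects.

**Theorem 1.** For every $\mu>0$ and all noise levels, the priced game has the value
$$J^*(\mu)=\inf_{\lambda>0}\Big\{\lambda\bar e+\sum_ig_i(\lambda)\Big\}\in[0,\infty]. \tag{11}$$
More precisely:

(i) Suppose all $g_i(\lambda)$ are finite. Let sensor $i$ play the law $\nu$ of Lemma 1 at the stake $\Delta_i(\tau^{(i)}_{k-1},\xi^{(i)}_k)$ of Lemma 3(iii). Then, under every attack,
$$\limsup_nJ_n(\mu)\le\lambda\bar e+\sum_ig_i(\lambda).$$

(ii) For every $J'<J^*(\mu)$, one attack gives $\liminf_nJ_n(\mu)\ge J'$ against every sensor policy. It is feasible whenever $b_{\max}$ and $p_{\max}$ exceed a finite level depending on $J'$.

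**Proof.** See Appendix C. ∎

On interference-limited links, the substitution $S=\lambda\bar e/\mu$ turns (11) into
$$J^*(\mu)=\inf_{S>0}\{\mu S+\Phi(\bar e/S)\}.$$
The power can then be taken as the stake (10) times a random factor whose law does not depend on $\tau$. It is therefore stochastically nondecreasing in the holding time.

**Remark 2.** Theorem 1 does not settle problem (3). It bounds a weighted sum, and an attack may trade one term against the other. Its policy also needs the plant and channel models.

## 5 Unknown Channel Model

Fix $\delta>0$ and write $\ell_k=\ell_\delta(\xi_k)$. Suppose a sensor chooses any $\mathcal F_k$-measurable stake $\Delta_k\ge0$ and transmits
$$s_k=\frac{G_k}{H_k}\Delta_k\zeta_k,\qquad \zeta_k\sim\nu_{r_k},\qquad r_k=\frac{G_k(\eta_k+\delta)}{H_k}. \tag{12}$$
Lemma 1(iii), with $\lambda=1$ and $\mu=\delta$, gives
$$\mathbb E\big[\delta s_k+\Delta_k(\bar\gamma_k-\ell_k)\,\big|\,\mathcal F_k\big]\le\mathbb E\big[p_k-\eta_ks_k\,\big|\,\mathcal F_k\big]+\sigma^2/G_k. \tag{13}$$
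The term $\Delta_k(\bar\gamma_k-\ell_k)$ is the profit of a bet on packet loss, at odds that are fair for the reference channel. By (13), the attacker's net energy expenditure and the noise must cover this profit. Their total grows at most linearly in time. We therefore choose bets that would earn more than this if any harmful loss pattern occurred too often.

### 5.1 Stake Design

**Frequent patterns.** For $1\le j\le k+1$, the *context* of depth $j$ in slot $k$ is
$$\mathsf u_k^j=(\xi_{k-j+1},\bar\gamma_{k-j+1},\dots,\xi_{k-1},\bar\gamma_{k-1},\xi_k).$$
Let $Z_k(\mathsf u)$ be the sum of $\bar\gamma_m-\ell_m$ over the slots $m<k$ that had context $\mathsf u$. Put
$$I_k=\sum_{j=1}^{k+1}2^{-j}\big(Z_k(\mathsf u^j_k)\big)_+ . \tag{14}$$
This term raises the power in contexts that have seen too many losses.

**Long outages.** Counting is too slow for rare outages, which can dominate the error. Let $\hat T_k$ be the empirical transition matrix of $\xi_0,\dots,\xi_k$, with one added to every transition count. Let $\hat\theta_k$ and $\hat\phi_k$ be the Perron root and right Perron vector of $\mathrm{diag}(\ell_\delta)\hat T_k$, with the entries of $\hat\phi_k$ summing to one. With $t_k=\log^2(k+3)$ and $\tau=\tau_{k-1}$, put
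$$R_k=\begin{cases}\hat\theta_k^{-\tau}\,\hat\phi_k(\xi_k)/(\tau+1),&\tau\le t_k,\\[2pt] R_{k-1}/\ell_{k-1},&\tau>t_k.\end{cases} \tag{15}$$
The second branch makes no further use of the estimated model, so estimation errors do not compound during very long outages.

**Algorithm 1 (model-free power control at one sensor).** Start with $Z_0\equiv0$. In each slot $k$:

1. Observe $\xi_k$ and update $\hat T_k$.
2. Compute $I_k$ and $R_k$ from (14) and (15).
3. Set $\Delta_k=\varepsilon_k(I_k+R_k/\ell_k)$, where $\varepsilon_k=1/\log(k+3)$.
4. Transmit with the power (12).
5. Observe the acknowledgment and update $\tau$ and $Z$.

Each sensor uses only $f$, $\delta$, its state set, its own link states and its own acknowledgments.

### 5.2 Performance Guarantee

**Theorem 2.** Let every sensor run Algorithm 1 with the same $\delta>0$. The following hold under every attack, with constants that do not depend on the attack.

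(i) $J_s\le(\bar e+\bar\sigma)/\delta$.

(ii) Let $F$ be a $[0,1]$-valued function of $t$ consecutive pairs $(\xi,\bar\gamma)$ of one link, nondecreasing in each $\bar\gamma$. Let $\mathbb E_\delta F$ be its mean on the reference channel. There is a constant $C$, independent of $F$, $t$ and $n$, such that for $n\ge\max\{t,2\}$,
$$\frac1n\sum_{m<n}\mathbb E\,F\big((\xi_k,\bar\gamma_k)_{m\le k<m+t}\big)\le\mathbb E_\delta F+C^t\sqrt{\frac{\log n}{n}} .$$

(iii) For each $\vartheta>\rho(M_i(\delta))$ there is a constant $C_\vartheta$ such that, for all $t\ge0$ and $n\ge2$,
$$\frac1n\sum_{k<n}\mathbb P\big(\tau^{(i)}_k=t\big)\le C_\vartheta\,\vartheta^t\log n .$$

(iv) For every choice of plants as in Section 2, $J_e\le\Phi(\delta)$.

**Proof.** See Appendix D. ∎

The bound in (iv) does not involve $\bar e$. A stronger attacker can make the sensors spend more, but it cannot raise the error above $\Phi(\delta)$.

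### 5.3 Optimality

**Theorem 3.** For every $S>0$,
$$\Phi\Big(\frac{\bar e}{S}\Big)\le D^*(S)\le\Phi\Big(\frac{\bar e+\bar\sigma}{S}\Big).$$
In particular, on interference-limited links,
$$D^*(S)=\Phi(\bar e/S),$$
and Algorithm 1 with $\delta=\bar e/S$ is optimal for (3), for all plants simultaneously.

**Proof.** The upper bound is Theorem 2(i) and (iv) with $\delta=(\bar e+\bar\sigma)/S$.

For the lower bound, fix $K$. By Lemma 2(iii), the function $S'\mapsto\Phi^K(\bar e/S')$ has a subgradient $-\mu_0\le0$ at $S$. For $\mu>\mu_0$, equations (9) and (11) give
$$J^*(\mu)\ge\inf_{S'>0}\big\{\mu S'+\Phi^K(\bar e/S')\big\}\ge\mu_0S+\Phi^K(\bar e/S).$$
Take a policy that is feasible in (3). Theorem 1(ii) yields $\sup_{\text{attacks}}J_e+\mu S\ge J^*(\mu)$. Let $\mu\downarrow\mu_0$ and then $K\to\infty$. ∎

**Corollary 1.** For all noise levels, $\lim_{S\to\infty}D^*(S)=\Phi(0)$. Some finite budget guarantees a finite error if and only if
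$$\rho(A_i)^2\,\rho\big(\mathrm{diag}[L(G\eta/H)]\,T_i\big)<1\qquad\text{for every }i.$$

**Proof.** Combine Theorem 3 with Lemma 2(i) and (ii). ∎

The floor depends on the attacker only through the loop gain $G\eta/H$. It does not depend on the ambient harvest or on the receiver noise.

## 6 Examples

We evaluate (7) exactly for one scalar plant with $A=a$, $\sigma=0$ and $f(y)=y/(1+y)$.

**1) Harvesting from the sensor.** Let $H=G=1$ and let $\eta$ be constant. Then
$$D^*(S)=\bar P+\Sigma\,\frac{\eta S+\bar e}{S-(a^2-1)(\eta S+\bar e)}$$
when the denominator is positive, and $D^*(S)=\infty$ otherwise. For $a^2=2$ and $\eta=0.2$, a finite error requires $S>1.25\,\bar e$, and the floor is $\bar P+\Sigma/4$. If $(a^2-1)\eta\ge1$, no budget suffices.

**2) Channel memory.** Let $a^2=2$ and $\eta+\bar e/S=1/4$. Let $G/H$ take the values $1$ and $6$, so that the reference loss probabilities are $1/5$ and $3/5$. Then
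$$D^*(S)=\bar P+\Sigma\,\pi(I-2M)^{-1}M\mathbf 1$$
whenever $2\rho(M)<1$. If the state is redrawn uniformly in each slot, the error is $\bar P+2\Sigma$. If each state persists with probability $0.8$, it is $\bar P+32\Sigma$. Algorithm 1 attains both values without being told which channel it faces.

## 7 Conclusion

Power control lets sensors achieve the performance of an explicit erasure channel against a self-sustainable jammer, even when the jammer harvests from their signals. On interference-limited links this performance is optimal, and attaining it requires no plant model and no channel statistics.

With receiver noise, the priced game and the error floor are determined exactly, but $D^*(S)$ is only bracketed. We have not determined the optimum for a prescribed finite battery. Attackers that observe the current transmit power, and sensors whose power depends on the measurements, are also outside the model.

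## References

[1] Y. Zhong, Y. Li, D. E. Quevedo, and L. Shi. Harvest and jam: Optimal self-sustainable jamming attacks against remote state estimation. arXiv:2506.11606, 2025.

[2] H. Zhang, P. Cheng, L. Shi, and J. Chen. Optimal denial-of-service attack scheduling with energy constraint. *IEEE Trans. Automatic Control*, 60(11), 2015.

[3] Y. Li, L. Shi, P. Cheng, J. Chen, and D. E. Quevedo. Jamming attacks on remote state estimation in cyber-physical systems: A game-theoretic approach. *IEEE Trans. Automatic Control*, 60(10), 2015.

[4] Y. Li, D. E. Quevedo, S. Dey, and L. Shi. SINR-based DoS attack on remote state estimation: A game-theoretic approach. *IEEE Trans. Control of Network Systems*, 4(3), 2017.

[5] K. Ding, S. Dey, D. E. Quevedo, and L. Shi. Stochastic game in remote estimation under DoS attacks. arXiv:1705.08604, 2017.

[6] A. Cetinkaya, H. Ishii, and T. Hayakawa. Effects of jamming attacks on wireless networked control systems under disturbance. arXiv:1802.01815, 2018.

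[7] R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2), 1980.

[8] B. Hughes and P. Narayan. Gaussian arbitrarily varying channels. *IEEE Trans. Information Theory*, 33(2), 1987.

[9] G. T. Amariucai and S. Wei. Jamming in fixed-rate wireless systems with power constraints, Part I: Fast fading channels. arXiv:0808.3431, 2008.

[10] G. Rezgui, E. V. Belmega, and A. Chorti. Mitigating jamming attacks using energy harvesting. arXiv:1901.03543, 2019.

[11] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic. Remote state estimation with smart sensors over Markov fading channels. arXiv:2005.07871, 2020.

[12] Q. Fu, J. Lu, and Y. Pan. Team contests with multiple pairwise battles. *American Economic Review*, 105(7), 2015.

[13] L. Huang and M. J. Neely. Utility optimal scheduling in energy-harvesting networks. *IEEE/ACM Trans. Networking*, 21(4), 2013.

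[14] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[15] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Mathematics*, 6(1), 1956.

[16] A. Sampath, P. S. Kumar, and J. M. Holtzman. On setting reverse link target SIR in a CDMA system. *Proc. IEEE Vehicular Technology Conference*, 1997.

[17] V. King, J. Saia, and M. Young. Conflict on a communication channel. *Proc. ACM PODC*, 2011.

[18] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*. Texas A&M University Press, 1980.

[19] K. Fan. Minimax theorems. *Proc. National Academy of Sciences*, 39(1), 1953.

[20] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

## A Proof of Lemma 1

**(i)** Since $0\le q\le1$, we have $u(s,p)\ge u(0,p)$ for $s>\Delta/\mu$, and $u(s,p)\le u(s,0)$ for $p>\Delta/\lambda$. It therefore suffices to solve the game on $[0,\Delta/\mu]\times[0,\Delta/\lambda]$.

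The SINR is lower semicontinuous in $(s,p)$, and $f$ is nondecreasing and lower semicontinuous. Hence $u$ is bounded and upper semicontinuous on this rectangle.

We use the following form of Fan's theorem [19]. Suppose a real function on a product of convex sets is affine in each argument. Suppose it is upper semicontinuous in the second argument, which ranges over a compact Hausdorff set. Then its inf–max equals its max–inf. Applied to $\iint u\,d\nu\,d\omega$ with the weak topology, this gives the value and an optimal $\omega$.

To obtain an optimal $\nu$, define $\hat q$ and $\hat u$ for $p>0$ by replacing $f$ with its right limit. For $p'>p\ge0$,
$$q(s,p)\le\hat q(s,p')\le q(s,p').$$
For $s>0$ this holds because the SINR strictly decreases in $p$. For $s=0$ it holds because $f$ is continuous at $0$. Consequently,
$$\sup_{p\ge0}\int u(s,p)\,\nu(ds)=\sup_{p>0}\int\hat u(s,p)\,\nu(ds).$$
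Each $\hat u(\cdot,p)$ is lower semicontinuous. The right side is thus weakly lower semicontinuous in $\nu$ and attains its minimum. This proves (5).

Clearly $\psi_\xi(0)=0$. For $\Delta'\ge\Delta$, play the optimal $\nu$ of either game against the optimal $\omega$ of the other. This gives $0\le\psi_\xi(\Delta')-\psi_\xi(\Delta)\le\Delta'-\Delta$.

**(ii)** The normalized payoff is nondecreasing in $r$, so $L$ is nondecreasing. Rescaling both actions by $y$ gives
$$L(1/y)=\sup_\omega\Big\{\inf_{s\ge0}\int\big[s+1-f(s/p)\big]\,\omega(dp)-y\int p\,\omega(dp)\Big\},$$
where $\omega$ ranges over laws of bounded support. This is a supremum of affine functions of $y$. It is therefore convex, and $L$ is continuous on $(0,\infty)$.

The optimal $\omega$ of the normalized game is supported on $[0,1]$. So for every $y>0$,
$$1-f(\infty)\le L(r)\le ry+1-f(y),$$
which gives continuity at $0$.

Suppose $L(r)=0$ with $r>0$. Taking $p=0$ in (5) forces $\nu$ to be concentrated at $0$. Then $L(r)\ge1-f(0)>0$, a contradiction.

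Suppose $L(r)=1$. Taking $s=0$ in (5) forces $\omega$ to be concentrated at $0$. Letting $s\downarrow0$ then gives $L(r)\le1-f(\infty)<1$, again a contradiction.

**(iii)** The case $\Delta=0$ is immediate. Otherwise put
$$s=\frac{G\Delta}{\lambda H}\zeta,\qquad p+\frac{\sigma_i^2}{G}=\frac{\Delta}{\lambda}\zeta'.$$
Then
$$u(s,p)=\Delta\big[r\zeta-\zeta'+1-f(\zeta/\zeta')\big]+\lambda\sigma_i^2/G.$$
Drawing $\zeta$ from $\nu_r$ gives the upper bound. For $\sigma_i=0$, the same identity gives $\psi_\xi(\Delta)=L(r)\Delta$. Noise can only increase $q$, so the lower bound follows. ∎

## B Proofs of Lemmas 2 and 3

We use a standard fact about an irreducible finite chain. For every function $a$, the Poisson equation $\chi-T\chi=a-(\pi a)\mathbf 1$ has a solution. Hence $\sum_{k<n}a(\xi_k)-n\pi a$ is a martingale with bounded increments, plus a bounded term. In particular, its mean is bounded uniformly in $n$ and in the initial state.

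**Proof of Lemma 2.** Put $\theta=\rho(M)$. All loss probabilities are below one, so $\theta<1$. If $\rho(A)^2\theta<1$, choose
$$\beta>\max\{1,\rho(A)^2\},\qquad\vartheta>\theta,\qquad\beta\vartheta<1. \tag{16}$$
Then $c(t)=O(\beta^t)$ and $M^t=O(\vartheta^t)$, so (7) converges.

If $\rho(A)^2\theta\ge1$, then $\rho(A)>1$. Take a unit left eigenvector $y^*$ of $A$ for an eigenvalue of modulus $\rho(A)$. Stabilizability gives
$$y^*\Sigma y=(\rho(A)^2-1)\,y^*\bar Py+y^*Wy>0.$$
By (1), $c(t+1)-c(t)\ge\rho(A)^{2t}\,y^*\Sigma y$. Also $\pi M^t\mathbf 1\ge\theta^t\min_\xi\pi(\xi)$. So (7) diverges, which proves (i).

The function $\Phi$ is nondecreasing, so (ii) is immediate if $\Phi(0)=\infty$. Otherwise, (i) and continuity of the spectral radius make $\Phi(\delta)$ finite for small $\delta$. Dominated convergence then applies.

For (iii), the map $S\mapsto HS/[G(\eta S+\bar e)]$ is concave and increasing. By Lemma 1(ii), each $\ell_{\bar e/S}(\xi)$ is therefore nonnegative, nonincreasing and convex in $S$. Products and nonnegative combinations preserve these three properties, and $\Phi^K(\bar e/S)$ is built from such operations. ∎

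**Proof of Lemma 3.** *Existence.* Put $\kappa=\lambda\sigma^2/\min G$ and
$$\bar\Delta^K(\tau,\cdot)=\sum_{t\ge0}\big[c^K(\tau+t+1)+\kappa\big]\,TM^t\mathbf 1,$$
which is finite because $\theta<1$. Consider the functions $0\le\Delta\le\bar\Delta^K$ that are nondecreasing in $\tau$ and constant for $\tau\ge K$. They form a compact convex set of finite dimension.

The right side of (8), with cost $c^K$, is continuous on this set. It is nonnegative, nondecreasing in $\tau$, and constant for $\tau\ge K$. By (6), it is at most
$$[c^K(\tau+1)+\kappa]\mathbf 1+T\,\mathrm{diag}(\ell_\delta)\,\bar\Delta^K(\tau+1,\cdot)=\bar\Delta^K(\tau,\cdot).$$
Brouwer's theorem gives a solution.

*A potential.* Take a solution of (8), truncated or not, with gain $g$. Choose $\chi$ with
$$\chi-T\chi=[c(0)-g]\mathbf 1+\psi(\Delta(0,\cdot)),$$
and set
$$\Gamma(\tau,\xi)=\chi(\xi)+\psi_\xi(\Delta(\tau,\xi))-\psi_\xi(\Delta(0,\xi)).$$
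This function is bounded below, and it is bounded in the truncated case. Equation (8) reads
$$\Delta(\tau,\cdot)=[c(\tau+1)-c(0)]\mathbf 1+T[\Gamma(\tau+1,\cdot)-\Gamma(0,\cdot)].$$
If a packet is lost with probability $q$ in state $(\tau,\xi)$, the next state $(\tau',\xi')$ therefore satisfies
$$\mathbb E\big[c(\tau')+\Gamma(\tau',\xi')\big]=g+\Gamma(\tau,\xi)+q\,\Delta(\tau,\xi)-\psi_\xi(\Delta(\tau,\xi)). \tag{17}$$

*Comparison.* Take truncated solutions at levels $K\le K'$, with gains $g$ and $g'$. Consider one link with no energy constraint. Let the attacker use the laws $\omega$ of the first solution, and let the sensor use the laws $\nu$ of the second.

By (5) and (17), the long-run mean of $c^K(\tau_k)+(\mu+\lambda\eta_k)s_k-\lambda p_k$ is at least $g$. With $c^{K'}\ge c^K$ in place of $c^K$, it is at most $g'$. Thus $g\le g'$. The case $K=K'$ gives uniqueness of the gain, proving (i).

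Averaging (17) over the stationary reference channel gives
$$g^K=\Phi^K(\delta)+\mathbb E\big[\psi_\xi(\Delta)-\ell_\delta(\xi)\Delta\big].$$
Now (6) and $K\to\infty$ prove (ii).

If $g(\lambda)<\infty$, then $\Phi(\delta)<\infty$, and we can choose $\beta,\vartheta$ as in (16). Hence $\sup_K\bar\Delta^K(\tau,\xi)<\infty$ at every state. A diagonal subsequence of truncated solutions converges pointwise. By continuity of $\psi$, its limit solves (8) with gain $g(\lambda)$.

For $\sigma=0$ we have $\psi_\xi(\Delta)=\ell_\delta(\xi)\Delta$. Substitution shows that (10) solves (8) with gain $\Phi(\delta)$. ∎

## C Proof of Theorem 1

**(i)** Write $\Gamma_k=\Gamma(\tau_{k-1},\xi_k)$. By (5) and (17), each link satisfies
$$\mathbb E\big[c(\tau_k)+\mu s_k+\Gamma_{k+1}-\Gamma_k\big]\le g(\lambda)+\lambda\,\mathbb E[p_k-\eta_ks_k].$$
All these variables are bounded for fixed $k$. From (2),
$$\sum_{k<n}\sum_i\big(p^{(i)}_k-\eta^{(i)}_ks^{(i)}_k\big)\le b_0+\sum_{k<n}E_k.$$
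Sum the first inequality over links and slots, use that $\Gamma$ is bounded below, and divide by $n$.

**(ii)** Costs are nonnegative, so we may assume $J^*(\mu)>0$. Fix $0<J<J^*(\mu)$ and $0<\epsilon<J$. It suffices to construct an attack that forces $(J-3\epsilon)/(1+\epsilon)$.

*Step 1: finitely many prices.* Put $\bar\lambda=J/\bar e$. Choose $\lambda_1\in(0,\bar\lambda)$ such that $\lambda_1\eta\le\epsilon\mu$ and $\lambda_1E\le\epsilon$ for all values of $\eta$ and $E$. Consider the finitely many prices $\lambda_j=(1+\epsilon)^{j-1}\lambda_1$ below $\bar\lambda$. Choose $K$ so that
$$\lambda_j\bar e+\sum_ig_i^K(\lambda_j)\ge J\qquad\text{for all these }j.$$
Let $\Delta_{\max}$ bound all the corresponding truncated stakes. *Attack $j$* plays, on each link, the law $\omega$ for price $\lambda_j$ and the current truncated stake.

The attacker counts only the income from $\hat s=\min\{s,2\Delta_{\max}/\mu\}$. For every $s\ge0$,
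$$\mu s+\lambda_j\eta\hat s+\int\big[\Delta q_\xi(s,p)-\lambda_jp\big]\,\omega(dp)\ge\psi_\xi(\Delta). \tag{18}$$
If $\hat s=s$, this is (5). Otherwise the left side is at least $2\Delta-\Delta\ge\psi_\xi(\Delta)$.

Consider a block of $m$ slots, and define its cost, counted income and outlay by
$$\mathcal C=\sum_{k,i}\big[c_i(\tau_k^{(i)})+\mu s_k^{(i)}\big],\qquad
\mathcal I=\sum_k\Big[E_k+\sum_i\eta_k^{(i)}\hat s_k^{(i)}\Big],\qquad
\mathcal O=\sum_{k,i}p_k^{(i)}.$$
Put $X=\mathcal I-\mathcal O$, and let $\mathbb E'$ denote expectation given the history at the start of the block.

By (17), (18) and the Poisson equation for $E_k$, attack $j$ gives $\mathbb E'[\mathcal C+\lambda_jX]\ge mJ-C$. The constant $C$ does not depend on $m$, the history or the sensor policy. Staying idle gives the same bound at price $\bar\lambda$, because $\bar\lambda\bar e=J$.

Fix $m\ge C/\epsilon$, and let $B$ bound $\mathcal I$ and $\mathcal O$ for all these attacks.

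*Step 2: all prices.* For each $\lambda\in[0,\bar\lambda]$, one of these block attacks gives
$$\mathbb E'\big[(1+\epsilon)\mathcal C+\lambda X\big]\ge m(J-2\epsilon). \tag{19}$$

- For $\lambda=\bar\lambda$, stay idle.
- For $\lambda_j\le\lambda<\min\{(1+\epsilon)\lambda_j,\bar\lambda\}$, use attack $j$. Then $(1+\epsilon)\mathcal C+\lambda X\ge(\lambda/\lambda_j)(\mathcal C+\lambda_jX)$.
- For $\lambda<\lambda_1$, use attack $1$. Then $\lambda X\ge\lambda_1X-\lambda_1\mathcal I\ge\lambda_1X-\epsilon\mathcal C-\epsilon m$.

*Step 3: the battery selects the price.* Choose $\bar z>B$ with $\bar\lambda B^2/(\bar z-B)\le2\epsilon m$. Let $\Lambda(z)$ equal $\bar\lambda$ on $[0,B]$, decrease linearly to $0$ on $[B,\bar z]$, and vanish beyond $\bar z$.

The attacker keeps a virtual level with $z_0=0$. In block $l$ it uses the attack for price $\Lambda(z_l)$, and then sets $z_{l+1}=\min\{z_l+X_l,\bar z\}$.

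Within a block, the running virtual level never exceeds $\bar z+B$. If $b_{\max}\ge\bar z+B$, induction shows that the real battery is always at least this running level. Energy is spent only when $z_l>B\ge\mathcal O$. Hence the attack is feasible if also $p_{\max}\ge B$.

Put $\Psi(z)=\int_0^z\Lambda$. This function is bounded, and it is constant beyond $\bar z$. Since $\Lambda$ has Lipschitz constant $\bar\lambda/(\bar z-B)$ and $|X_l|\le B$,
$$\Psi(z_{l+1})=\Psi(z_l+X_l)\ge\Psi(z_l)+\Lambda(z_l)X_l-\epsilon m.$$
Together with (19), this gives
$$\mathbb E\big[(1+\epsilon)\mathcal C_l+\Psi(z_{l+1})-\Psi(z_l)\big]\ge m(J-3\epsilon).$$
Summing over blocks proves the claim, since an incomplete final block has nonnegative cost. ∎

## D Proof of Theorem 2

Below, $C$ denotes finite constants that may change from line to line. They do not depend on the attack or on the time index. All variables are bounded for fixed $k$.

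For one link, let $M=M(\delta)$ and $\underline\ell=\min_\xi\ell_\delta(\xi)>0$. The matrix $M$ is irreducible. Let $\theta$ and $\phi>0$ be its Perron root and right Perron vector, with the entries of $\phi$ summing to one. Both $\theta$ and $\hat\theta_k$ lie in $[\underline\ell,1)$. Every entry of $\hat T_k$ is at least $1/(k+|\mathcal X|)$, so
$$\hat\phi_k(\xi)\ge\underline\ell/(k+|\mathcal X|). \tag{20}$$
We also use that $0<t_{k+1}-t_k<1$.

**Step 1: the estimated model.** With $\tau=\tau_{k-1}$, define
$$U_k=\frac{\theta^{-\tau}\phi(\xi_k)}{\tau+1},\qquad d_k=\frac{U_k}{\tau+1}\,\mathbb 1\{\tau\le t_k\}.$$
Call slot $k$ *good* if $k\ge k_0$ and $\|\hat T_k-T\|\le k^{-1/4}$, where $k_0$ is fixed below. Otherwise call it *bad*.

Let $N_k(\xi)$ and $N_k(\xi,\xi')$ count departures from $\xi$ and transitions from $\xi$ to $\xi'$. Up to bounded terms, both
$$N_k(\xi)-k\pi(\xi)\qquad\text{and}\qquad N_k(\xi,\xi')-T(\xi,\xi')N_k(\xi)$$
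are martingales with bounded increments. Azuma's inequality gives
$$\mathbb P(k\text{ is bad})\le Ce^{-\sqrt k/C}. \tag{21}$$

A simple eigenvalue and its normalized eigenvector are locally Lipschitz in the matrix [20]. So in a good slot with $\tau\le t_k$, we have $|R_k/U_k-1|\le Ct_kk^{-1/4}$ once $k_0$ is large. Choose $k_0$ so that this is at most $\underline\ell/[4(t_k+1)]$. In particular, $R_k\ge U_k/2$ in such slots.

In any slot with $\tau\le t_k$, both $R_k$ and $U_k$ lie in $[0,\underline\ell^{-t_k}]$. Hence, whenever $\tau\le t_k$,
$$\frac{2}{\underline\ell}\,|R_k-U_k|\le\frac{d_k}{2}+e_k,\qquad e_k:=2\,\underline\ell^{-t_k-1}\,\mathbb 1\{k\text{ is bad}\}. \tag{22}$$
The variable $e_k$ depends only on this link's states. By (21), $\sup_k\mathbb E\,e_k<\infty$.

**Step 2: energy balance and part (i).** Let $|\mathsf u|$ denote the depth of a context, and define
$$Q_k=\frac12\sum_{\mathsf u}2^{-|\mathsf u|}\big(Z_k(\mathsf u)\big)_+^2 .$$
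In each slot, at most one context of each depth is updated, and it changes by at most one. Therefore
$$Q_{k+1}\le Q_k+I_k(\bar\gamma_k-\ell_k)+\tfrac12. \tag{23}$$

Put $\tilde R_k=U_k+d_k$ if $\tau\le t_k$, and $\tilde R_k=R_k$ otherwise. Let $\mathcal F_k^+$ add the powers and losses of slot $k$ to $\mathcal F_k$. We claim that
$$\mathbb E[\tilde R_{k+1}\mid\mathcal F_k^+]\le\tilde R_k+\frac{R_k}{\ell_k}(\bar\gamma_k-\ell_k)-\frac{d_k}{2}+2+e_k. \tag{24}$$
After a reception, $\tilde R_{k+1}=2\phi(\xi_{k+1})\le2$.

Suppose first that $\tau>t_k$. Then $d_k=0$, and a loss gives $\tilde R_{k+1}=R_k/\ell_k$. In this case (24) holds pathwise, without the expectation and without $e_k$.

Suppose next that $\tau\le t_k$ and the packet is lost. If $\tau+1>t_{k+1}$, then $\tilde R_{k+1}=R_k/\ell_k$. Otherwise, the identity $\ell_k(T\phi)(\xi_k)=\theta\phi(\xi_k)$ gives
$$\mathbb E[\tilde R_{k+1}\mid\mathcal F_k^+]=\theta^{-\tau-1}(T\phi)(\xi_k)\,\frac{\tau+3}{(\tau+2)^2}\le\frac{U_k}{\ell_k}.$$
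Thus for $\tau\le t_k$, the left side of (24) is at most $2+\bar\gamma_k\max\{R_k,U_k\}/\ell_k$. Inequality (22) now proves the claim.

Define
$$Y_k=b_k+\varepsilon_k\sum_i\big(Q_k^{(i)}+\tilde R_k^{(i)}\big)\ge0.$$
Combine (2), (13), (23) and (24), using $\varepsilon_{k+1}\le\varepsilon_k$. This gives
$$\mathbb E\Big[Y_{k+1}+\delta\sum_is_k^{(i)}\,\Big|\,\mathcal F_k\Big]+\frac{\varepsilon_k}{2}\sum_id_k^{(i)}
\le Y_k+E_k+\sum_i\Big[\frac{\sigma_i^2}{G_k^{(i)}}+\varepsilon_k\big(3+e_k^{(i)}\big)\Big]. \tag{25}$$
Since $\varepsilon_k\to0$, summation yields
$$\mathbb EY_n+\delta\sum_{k<n}\sum_i\mathbb Es_k^{(i)}+\frac{\varepsilon_n}{2}\sum_{k<n}\sum_i\mathbb Ed_k^{(i)}\le n(\bar e+\bar\sigma)+o(n),$$
uniformly over attacks. This proves (i). For $n\ge2$, it also gives
$$\mathbb EY_n\le Cn,\qquad\mathbb EQ_n\le Cn\log n,\qquad\sum_{k\le n}\mathbb Ed_k\le Cn\log n. \tag{26}$$

**Step 3: part (ii).** Number the slots of a window $1,\dots,t$. Reveal its variables in the order $\xi_1,\bar\gamma_1,\xi_2,\dots$, taking conditional means of $F$ under the reference law. Telescoping gives
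$$F=\mathbb E_\delta[F\mid\xi_1]+\sum_{j=1}^ta_j(\mathsf u^j)\big(\bar\gamma_j-\ell_\delta(\xi_j)\big)+\mathcal M,$$
where $\mathsf u^j=(\xi_1,\bar\gamma_1,\dots,\xi_j)$.

The coefficient $a_j$ is the change in the conditional mean when $\bar\gamma_j$ changes from $0$ to $1$. It lies in $[0,1]$, because $F$ is nondecreasing and the future reference law does not depend on $\bar\gamma_j$. The term $\mathcal M$ collects the increments from revealing $\xi_2,\dots,\xi_t$. It has mean zero under any attack, since the link state follows $T$ regardless of the actions.

Sum over the windows starting at $m=0,\dots,n-1$. By the Poisson equation, the first terms contribute at most $n\mathbb E_\delta F+C$ in expectation. The terms of depth $j$ contribute
$$\sum_{|\mathsf u|=j}a_j(\mathsf u)\,Z_{n+j-1}(\mathsf u)\le\sum_{|\mathsf u|=j}\big(Z_{n+j-1}(\mathsf u)\big)_+ .$$
There are at most $(2|\mathcal X|)^j$ such contexts, and $j\le t\le n$. By Cauchy–Schwarz and (26), the mean of the last sum is at most $C^j\sqrt{n\log n}$. Summing over $j$ proves (ii).

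**Step 4: part (iii).** Fix link $i$ and $\vartheta>\theta$. The last bound in (26) gives
$$\sum_{k\le n:\ t\le t_k}\mathbb P(\tau_{k-1}=t)\le C(t+1)^2\theta^t\,n\log n.$$
It therefore suffices to prove
$$\mathbb P(\tau_{k-1}=t)\le C_\vartheta\vartheta^t\qquad\text{whenever }t_k<t\le k. \tag{27}$$

Fix such $k$ and $t$, and put $m=k-t$. The events $\mathcal A_l=\{\tau_{l-1}=l-m\}$ decrease in $l$ for $m\le l\le k$. Let $j$ be the last $l\ge m$ with $l-m\le t_l$. This index is deterministic and satisfies $m\le j<k$.

Put $\Pi=\prod_{l=j+1}^{k-1}\ell_l$. On $\mathcal A_k$, the second branch of (15) gives $\tilde R_k=R_k\ge R_j/\Pi$. Hence
$$\varepsilon_kR_j\,\mathbb 1_{\mathcal A_k}\le\Pi\,Y_k\,\mathbb 1_{\mathcal A_k}. \tag{28}$$

Let $\Xi$ be the entire state path of link $i$. Given $\mathcal F_l$, this path is independent of the powers and losses in slot $l$ and of the other chains. On $\mathcal A_l$ with $j<l<k$, inequality (24) holds pathwise for link $i$, without $e_l^{(i)}$. So on this event, (25) remains true after also conditioning on $\Xi$ and omitting $e_l^{(i)}$. Multiplying by $\mathbb 1_{\mathcal A_l}$ and iterating gives
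$$\mathbb E\big[Y_k\mathbb 1_{\mathcal A_k}\mid\mathcal F_{j+1},\Xi\big]\le Y_{j+1}+Ck+\sum_{l=j+1}^{k-1}\sum_{i'\ne i}\mathbb E\big[e_l^{(i')}\mid\mathcal F_{j+1}\big].$$
The right side is $\mathcal F_{j+1}$-measurable and has mean at most $Ck$. The product $\Pi$ is a function of $\Xi$, and
$$\mathbb E[\Pi\mid\mathcal F_{j+1}]=\big(M^{k-j-1}\mathbf 1\big)(\xi_{j+1})\le C\theta^{k-j}.$$
Taking expectations in (28) therefore gives
$$\mathbb E\big[R_j\mathbb 1_{\mathcal A_k}\big]\le Ck^2\theta^{k-j}.$$

On $\mathcal A_k$, inequality (20) always gives $R_j\ge1/(Ck^2)$. If slot $j$ is good, then $R_j\ge U_j/2\ge\theta^{-(j-m)}/(Ck)$. Since $j-m\le t_k$, it follows that
$$\mathbb P(\mathcal A_k)\le Ck^4\theta^{t-t_k},\qquad\mathbb P(\mathcal A_k,\ j\text{ is good})\le Ck^3\theta^t. \tag{29}$$

There are two cases.

- If $t>k^{1/3}$, then $k<t^3$. So $k^4\theta^{-t_k}$ is bounded by a subexponential function of $t$, and the first bound in (29) gives (27).
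- If $t\le k^{1/3}$, then $j\ge k-k^{1/3}$. By (21), $\mathbb P(j\text{ is bad})\le C\theta^{k^{1/3}}\le C\theta^t$. Also $t>t_k$ implies $k^3\le e^{3\sqrt t}$. The second bound in (29) now gives (27).

This proves (iii).

**Step 5: part (iv).** We may assume $\Phi(\delta)<\infty$. For one link, choose $\beta$ and $\vartheta$ as in (16). Constants may now depend on the plant. We have
$$\mathbb E\,c(\tau_k)=c(0)+\sum_{t\ge1}[c(t)-c(t-1)]\,\mathbb P(\tau_k\ge t),\qquad c(t)\le C\beta^t.$$
Average over $k<n$, and split the sum at $t=\alpha\log n$ for a constant $\alpha>0$.

For the smaller values of $t$, apply (ii) to the indicator that $t$ consecutive packets are lost. Its reference mean is $\pi M^t\mathbf 1$. For the larger values, sum (iii) over holding times at least $t$. For large $n$, this gives
$$\frac1n\sum_{k<n}\mathbb E\,c_i(\tau_k^{(i)})\le\Phi_i(\delta)+C\,(C\beta)^{\alpha\log n}\sqrt{\frac{\log n}{n}}+C(\beta\vartheta)^{\alpha\log n}\log n .$$
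Both remainder terms tend to zero when $\alpha$ is small enough. Summing over the links completes the proof. ∎
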